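\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem,geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{teo}{Theorem}[section]
\newtheorem{prop}[teo]{Proposition}
\newtheorem{lem}[teo]{Lemma}
\newtheorem{cor}[teo]{Corollary}
\newtheorem{pro}[teo]{Problem}
\theoremstyle{definition}
\newtheorem{defi}[teo]{Definition}
\newtheorem{rem}[teo]{Remark}
\newtheorem{ejem}[teo]{Example}
\numberwithin{equation}{section}
\setlist[enumerate]{label=\textup{(\roman*)}}

\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\renewcommand{\H}{\mathcal H}
\newcommand{\G}{\mathcal G}
\newcommand{\hh}{\bm{\mathcal H}}
\newcommand{\II}{\mathcal I}
\newcommand{\EE}{\mathcal E}
\newcommand{\vv}{\bm V}
\newcommand{\Ss}{\bm S}
\newcommand{\Aa}{\bm A}
\newcommand{\MM}{\bm M}
\newcommand{\z}{\bm z}
\newcommand{\cc}{\bm c}
\newcommand{\dd}{\bm d}
\newcommand{\id}{\mathrm{Id}}
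\newcommand{\weakly}{\rightharpoonup}
\newcommand{\scal}[2]{\langle #1\mid #2\rangle}
\newcommand{\menge}[2]{\big\{#1~\big|~#2\big\}}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\gra}{gra}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}

\title[The exact worst-case gap of primal-dual splittings]{The exact
worst-case gap of primal-dual splittings and critical preconditioners
modulo compact operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine the smallest worst-case gap that a splitting method can
guarantee for a monotone inclusion with a given bounded linear coupling
in separable Hilbert spaces. The operators are consulted in rounds, in
an order fixed beforehand. A round may contain any finite number of
resolvent evaluations, with adaptive, nonlinear or random
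preconditioners. When the gap is measured on a product of bounded closed
convex sets, the optimal value is an oscillation index of the coupling
in the weak topology, for every number of operators and every order. On
products of balls, this index is the least cost of a family of
preconditioners that are monotone modulo compact operators. In
particular, for $0\in Ax+L^*BLx$, unit balls and $n\ge2$ alternating
rounds, the value is exactly $\|L\|_e/(n-1)$, where $\|L\|_e$ is the
essential norm, and one ordinary resolvent per round achieves
$(\|L\|_e+o(1))/n$. If the primal-dual metric with critical scalar
step-sizes has non-closed range or infinite dimensional kernel, then a
weighted average of the critical primal-dual algorithm, with relaxation
$2$ and a modified first step, is optimal for every $n\ge2$. We also
find the optimal step-sizes for the total variation coupling on the
infinite lattice.
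\end{abstract}

\maketitle

\section{Introduction}

This paper asks how well any splitting method can solve the following
inclusion, and whether critical preconditioners are the best way to do
so.

\begin{pro}\label{p:pd}
Let $\H,\G_1,\dots,\G_m$ be separable real Hilbert spaces, let
$A\colon\H\to2^{\H}$ and $B_i\colon\G_i\to2^{\G_i}$ be maximally
monotone, let $L_i\colon\H\to\G_i$ be non-zero bounded linear operators,
and let $r_0,\dots,r_m>0$. Find $(x,u_1,\dots,u_m)$ such that
\begin{equation}\label{e:kkt}
0\in Ax+\sum_{i=1}^mL_i^*u_i,\qquad 0\in B_i^{-1}u_i-L_ix
\quad(1\le i\le m),
\end{equation}
given that some solution satisfies $\|x\|\le r_0$ and $\|u_i\|\le r_i$
for every $i$.
\end{pro}

We write $\G=\oplus_i\G_i$, $B=\times_iB_i$ and
$L\colon x\mapsto(L_ix)_i$. When $A=\partial f$ and $B_i=\partial g_i$,
the system \eqref{e:kkt} expresses optimality for the minimization of
$f+\sum_ig_i\circ L_i$ and for its dual. The standard method for
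Problem~\ref{p:pd} is the relaxed primal-dual algorithm
\cite{cp,condat,vu}
\begin{equation}\label{e:pdalg}
(\forall k\in\N)\quad
\left\lfloor\begin{array}{l}
p_{k+1}=J_{\tau A}(x_k-\tau L^*u_k)\\
q_{k+1}=J_{\Sigma B^{-1}}\big(u_k+\Sigma L(2p_{k+1}-x_k)\big)\\
(x_{k+1},u_{k+1})=(1-\lambda_k)(x_k,u_k)+\lambda_k(p_{k+1},q_{k+1}),
\end{array}\right.
\end{equation}
where $\tau,\sigma_i>0$ and $\Sigma=\oplus_i\sigma_i\id$. Its analysis
uses the self-adjoint operator
\begin{equation}\label{e:V}
\vv\colon(x,u)\mapsto(\tau^{-1}x-L^*u,\ \Sigma^{-1}u-Lx),
\end{equation}
which is monotone if and only if $\tau\|L^*\Sigma L\|\le1$. The
step-sizes are \emph{critical} when equality holds. Brice\~no-Arias and
Rold\'an \cite{BR} studied this case, also for operator-valued
preconditioners, and proved weak convergence of the projections of the
iterates onto $\ran\vv$ when this range is closed. Related theories of
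degenerate proximal point methods are developed in \cite{BCLN,alc}, and
convergence beyond the critical bound is proved in \cite{LY,BUG}. The
experiments in \cite{BR} search among critical step-sizes, and they
favour unequal $\sigma_i$ and a relaxation close to $2$. Convergence
theorems do not say which critical step-sizes are best, or whether other
preconditioners or another algorithm would do better.

The averages of \eqref{e:pdalg} have gap $O(1/n)$ after $n$ steps
\cite{cp16}. This order is optimal, up to constant factors, when the
linear operator is part of the unknown data \cite{nem92,OX} and when it
is the identity \cite{WS}. Lower bounds on rounds of communication are
given in \cite{AS}. If the nonlinear terms are known and only products
with $L$ and $L^*$ are counted, decay of the singular values gives
better orders \cite{KOS}. Exact minimax values are known for some other
problems, such as smooth minimization \cite{drori} and nonexpansive
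fixed point problems \cite{PR}. There are also exact bounds for
particular splitting algorithms \cite{LH}, and designs that are optimal
within a parametrized family \cite{BB}.

Here the linear operators are fixed and known, and the monotone
operators are unknown. Consider all methods that work in $n\ge2$ rounds,
alternately on $A$ and on $B_1,\dots,B_m$. In a round, a method may
solve any finite number of subproblems, with preconditioners of its
choice. We prove that the optimal worst-case gap is
\begin{equation}\label{e:mainintro}
\frac{\gamma_e}{n-1},\qquad\text{where}\quad
\gamma_e=\inf\bigg\{\frac{r_0^2}{2\tau}
+\sum_{i=1}^m\frac{r_i^2}{2\sigma_i}\ \bigg|\
\tau\|L^*\Sigma L\|_e\le1\bigg\}.
\end{equation}
Thus the critical condition, with the essential norm in place of the
norm, limits every splitting method. If $\gamma_e$ is unchanged when the
essential norm is replaced by the norm, then \eqref{e:pdalg} with
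$\lambda_k=2$ and a modified first step attains \eqref{e:mainintro} for
every $n$. For $m=1$, this happens exactly when the critical operator
$\vv$ has infinite dimensional kernel or non-closed range. The latter is
the case excluded in \cite{BR}. For arbitrary $L$, one ordinary
resolvent per operator and per round achieves $(\gamma_e+o(1))/n$.

We derive \eqref{e:mainintro} from an exact formula that covers any
number of operators, any fixed order of consultation, and any product of
bounded closed convex sets (Theorem~\ref{t:main}). It shows that the
cost of splitting is the amount by which the coupling can oscillate
along iterated weak limits. For balls, its dual is a semidefinite
program over time-varying preconditioners (Theorem~\ref{t:balls}). When
the operators are consulted one at a time, monotone preconditioners of
this type yield an explicit algorithm (Proposition~\ref{p:onecall}). For
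sums of operators with equal dual radii in infinite dimensions, it
follows that the best fixed order improves on \eqref{e:pdalg}, per
evaluation of the $B_i$, by the asymptotic factor
$\sqrt{3m^2/(m^2+2)}$.

Section~\ref{s:abstract} contains the notation and the abstract results.
Section~\ref{s:pd} applies them to Problem~\ref{p:pd}, and
Section~\ref{s:id} treats the case $L_i=\id$. Section~\ref{s:tv}
computes the optimal step-sizes for the total variation coupling. A
covering lemma is proved in the Appendix.

\section{Notation, preliminaries and the abstract problem}
\label{s:abstract}

After fixing the notation, we define splitting methods for an abstract
inclusion and compute their optimal worst-case gap, first on general
sets and then on balls.

\subsection{Notation and preliminaries}

All Hilbert spaces are real and separable. Their bounded closed convex
subsets are therefore compact and metrizable in the weak topology. We
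write $\weakly$ for weak convergence and $\overline D$ for the weak
closure of $D$. The resolvent of $A$ is $J_A=(\id+A)^{-1}$. We use
standard facts on monotone operators from \cite{BC}. In particular, the
sum of a maximally monotone operator and a continuous monotone operator
defined everywhere is maximally monotone. A maximally monotone operator
has a zero if its domain is bounded, and exactly one zero if it is
strongly monotone.

The essential norm $\|T\|_e$ is the distance from $T$ to the compact
operators. A bounded self-adjoint operator $V$ is \emph{essentially
monotone} if $\liminf\scal{z_k}{Vz_k}\ge0$ whenever $z_k\weakly0$.
Equivalently, $V$ is a compact perturbation of a monotone operator. In
this case $z\mapsto\scal z{Vz}$ is weakly sequentially lower
semicontinuous. If $T$ is self-adjoint and monotone, then $\id-T$ is
essentially monotone if and only if $\|T\|_e\le1$.

\subsection{Splitting methods and weak limits}

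\begin{pro}\label{p:abs}
Let $I$ be a finite set with $|I|\ge2$, let $\hh=\oplus_{i\in I}\H_i$,
and let $\Omega=\times_{i\in I}\Omega_i$, where each
$\Omega_i\subset\H_i$ is non-empty, bounded, closed and convex. Let
$\Ss\colon\hh\to\hh$ be a bounded linear operator with $\Ss^*=-\Ss$ and
zero diagonal blocks. An \emph{instance} is a product
$\Aa=\times_{i\in I}A_i$ of maximally monotone operators such that
$\MM=\Aa+\Ss$ has a zero in $\Omega$. Find $\bar\z\in\hh$ that makes
\begin{equation}\label{e:gap}
\gap(\bar\z)=\sup\menge{\scal{\bm w}{\bar\z-\z}}
{\z\in\Omega,\ \bm w\in\MM\z}
\end{equation}
small.
\end{pro}

The gap is non-negative. If $\dom\Aa\subset\Omega$, it vanishes exactly
at the zeros of $\MM$. We regard each $\H_i$ as a subspace of $\hh$.

\begin{defi}\label{d:method}
A \emph{call} to $A_i$ submits a continuous strongly monotone operator
$Q\colon\H_i\to\H_i$ and receives the unique pair $(p,a)\in\gra A_i$
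with $a=-Qp$. A \emph{schedule} is a sequence $\II=(I_1,\dots,I_n)$ of
subsets of $I$ whose union is $I$.

A \emph{method} with schedule $\II$ knows $\Ss$ and $\Omega$. In round
$j$ it makes finitely many calls, possibly none, to the operators
$(A_i)_{i\in I_j}$, and after round $n$ it returns a point $\bar\z$. All
its decisions may depend on the previous answers and on a random seed.
For each instance, the numbers of calls, the answers and the output are
assumed to be measurable functions of the seed. The \emph{error} of the
method is the supremum, over all instances, of the expectation of
$\gap(\bar\z)$. The infimum of the errors of all methods with schedule
$\II$ is denoted by $\EE(\II)$.
\end{defi}

The choice $Q=\Upsilon^{-1}(\cdot-y)$ gives $p=J_{\Upsilon A_i}y$.
Hence the definition allows variable metrics, as well as inner loops,
line searches and unlimited memory. We call $J_{\Upsilon A_i}$ an
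\emph{ordinary resolvent} when $\Upsilon$ is a positive scalar.

For $i\in I$ and $(p,a)\in\gra A_i$, define on $\hh$
\begin{equation}\label{e:psi}
\psi_i(\z)=\scal{z_i}{(\Ss\z)_i},\qquad
\ell^i_{p,a}(\z)=\scal a{p-z_i}+\scal{(\Ss\z)_i}p.
\end{equation}
The function $\ell^i_{p,a}$ is affine and continuous, and
\begin{equation}\label{e:ident}
\sum_{i\in I}\psi_i=0,\qquad
\ell^i_{p,a}(\z)-\psi_i(\z)=\scal{a+(\Ss\z)_i}{p-z_i}.
\end{equation}
Up to sign, the functions $\ell^i_{p,a}$ are the affine pieces of the
Fitzpatrick function of $A_i$ \cite{fitz} at $(z_i,-(\Ss\z)_i)$. They
give accuracy certificates in the sense of \cite{NOR}.

\begin{lem}\label{l:cert}
For every $i\in I$, let $G_i$ be a non-empty finite subset of
$\gra A_i$, and set $F_i=\min_{(p,a)\in G_i}\ell^i_{p,a}$.
\begin{enumerate}
\item\label{l:cert1} Given probability weights $\alpha^i$ on each $G_i$,
set $\bar z_i=\sum_{G_i}\alpha^i_{p,a}\,p$ and
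$\varphi=\sum_i\sum_{G_i}\alpha^i_{p,a}\ell^i_{p,a}$. Then
$\gap(\bar\z)\le\sup_\Omega\varphi$.
\item\label{l:cert2} If $\sum_iF_i\le\varepsilon$ on $\Omega$, then
there are weights, depending only on $(G_i)_i$, $\Ss$ and $\Omega$, for
which $\sup_\Omega\varphi\le\varepsilon$.
\end{enumerate}
\end{lem}

\begin{proof}
\ref{l:cert1}: Let $\z\in\Omega$ and $\bm b\in\Aa\z$. By monotonicity
and \eqref{e:ident},
\[
\scal{\bm b+\Ss\z}{\bar\z-\z}
\le\sum_i\sum_{G_i}\alpha^i_{p,a}\scal{a+(\Ss\z)_i}{p-z_i}=\varphi(\z).
\]
\ref{l:cert2}: The minimum of $\varphi(\z)$ over the weights is
$\sum_iF_i(\z)$. Since $\varphi(\z)$ is affine and continuous both in
the weights and in $\z$, and $\Omega$ is weakly compact and convex, the
minimax theorem applies.
\end{proof}

We call a function $\varphi$ of the form in \ref{l:cert1} a
\emph{certificate}. Given a schedule $\II$ and levels $t\in\R^I$,
define backwards
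\begin{equation}\label{e:derived}
D_{n+1}(t)=\Omega,\qquad
D_j(t)=\menge{\z\in\overline{D_{j+1}(t)}}
{(\forall i\in I_j)\ \psi_i(\z)\ge t_i}\quad(j=n,\dots,1),
\end{equation}
and set
\begin{equation}\label{e:omega}
\omega(\II)=\sup\bigg\{\sum_{i\in I}t_i\ \bigg|\
D_1(t)\ne\varnothing\bigg\}.
\end{equation}
Taking $t_i=\psi_i(\z)$ for some $\z\in\Omega$ shows that
$\omega(\II)\ge0$. The value is finite because each $\psi_i$ is bounded
on $\Omega$. If $\sum_it_i>0$, then by \eqref{e:ident} no point
satisfies all the inequalities $\psi_i\ge t_i$ at once. They can still
be satisfied in turn along weak limits, and $\omega(\II)$ measures by
how much. For two alternating conditions, \eqref{e:derived} is the
derivation that defines the separation rank of a Baire class one
function \cite{bourgain,KL}. The following is our main result.

\begin{teo}\label{t:main}
In the context of Problem~\ref{p:abs}, every schedule satisfies
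\[
\EE(\II)=\omega(\II).
\]
This value is approached by deterministic methods that evaluate only the
resolvents $J_{A_i}$. The lower bound already holds on the instances
$A_i=\partial f_i$ with $f_i$ polyhedral and $\dom f_i\subset\Omega_i$.
\end{teo}

\begin{proof}
Write $\omega=\omega(\II)$.

\emph{Upper bound.} Fix $\delta>0$ and $b>\max_i\sup_\Omega\psi_i$. The
set
\[
T=\menge{t\in(\delta\Z)^I}
{\textstyle\sum_it_i>\omega,\ \max_it_i\le b}
\]
is finite, and $D_1(t)=\varnothing$ for every $t\in T$. At any moment of
the run, let $F_i$ be the minimum of $\ell^i_{p,a}$ over the answers
received from $A_i$, with $F_i\equiv+\infty$ if there is none. Set
\[
R(t)=\menge{\z\in\Omega}{(\forall i\in I)\ F_i(\z)\ge t_i}.
\]
These sets are weakly compact, and they decrease as calls are made. In
round $j$, the method evaluates the resolvents $(J_{A_i})_{i\in I_j}$ in
turn, each along a dense sequence of $\H_i$. It ends the round as soon
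as
\begin{equation}\label{e:stop}
(\forall t\in T)\ \ R(t)\cap\overline{D_{j+1}(t)}=\varnothing
\qquad\text{and}\qquad
(\forall i\in I_j)\ \ F_i<b\ \text{ on }\Omega.
\end{equation}
The first condition holds initially with $j=0$. Suppose that it held
after round $j-1$ and that round $j$ never ends.

Let $\z\in\Omega$ and $i\in I_j$. Put $y=z_i-(\Ss\z)_i$, $p=J_{A_i}y$
and $a=y-p$. Then \eqref{e:ident} gives
$\ell^i_{p,a}(\z)=\psi_i(\z)-\|p-z_i\|^2$. Since $J_{A_i}$ is continuous
and the queries are dense, the limit of $F_i(\z)$ during the round is at
most $\psi_i(\z)$. Hence a point that stays in
$R(t)\cap\overline{D_{j+1}(t)}$ throughout the round lies in $D_j(t)$.
No such point exists, because $R(t)$ was disjoint from $D_j(t)$ when the
round began. Likewise, no point stays in
$\menge{\z\in\Omega}{F_i(\z)\ge b}$. By weak compactness, these finitely
many sets are all empty after finitely many calls. Then \eqref{e:stop}
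holds, which is a contradiction.

After round $n$ we have $R(t)=\varnothing$ for every $t\in T$, and
$F_i<b$ on $\Omega$ for every $i\in I$. Suppose that
$\sum_iF_i(\z)>\omega+|I|\delta$ for some $\z\in\Omega$. Rounding each
$F_i(\z)$ down to $\delta\Z$ gives $t\in T$ with $\z\in R(t)$, which is
impossible. By Lemma~\ref{l:cert}, the method can return a point with
gap at most $\omega+|I|\delta$.

\emph{Lower bound.} Fix a method, levels $t$ with
$D_1(t)\ne\varnothing$, and $\eta\in\left]0,1/n\right[$. We shall choose
points $\z^j\in D_j(t)$ for $1\le j\le n$. We set $\z^{n+1}=\z^n$ and
$I_{n+1}=I$.

The first $k$ points define an instance $\Aa^k$ as follows. Let
$K_i^k=\menge{l\le k}{i\in I_l}$, or $K^k_i=\{1\}$ if this set is empty.
Let $A^k_i=\partial f_i^k$, where $f_i^k$ is the conjugate of
\begin{equation}\label{e:maxaff}
a\mapsto\max_{l\in K^k_i}\big(\scal a{z^l_i}-l\eta\big).
\end{equation}
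Maxima of affine functions with small offsets are the classical
resisting functions of \cite{NY}. The function $f^k_i$ is polyhedral.
Its domain is $\conv\menge{z_i^l}{l\in K_i^k}\subset\Omega_i$, on which
it takes values in $[0,(n+1)\eta]$. In particular, $\Aa^k$ is an
instance. Moreover, $(p,a)\in\gra A^k_i$ if and only if $p$ is a convex
combination of those $z_i^l$ for which $l$ attains the maximum in
\eqref{e:maxaff}.

Take any $\z^1\in D_1(t)$. Suppose that $\z^1,\dots,\z^j$ have been
chosen, where $j\le n$, and run the method on $\Aa^j$. The vectors $a$
received in round $j$ form a random finite subset of $\hh$. Every Borel
probability measure on $\hh$ is tight. Hence there is a norm compact set
$\mathcal K_j\subset\hh$ such that the event $E_j$ that all these
vectors lie in $\mathcal K_j$ has probability at least $1-\eta$. Add the
vectors $(\Ss z^j_i)_{i\in I}$ to $\mathcal K_j$, and set
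\[
O_j=\Big\{\z\in\Omega\ \Big|\
\max_{\bm a\in\mathcal K_j}|\scal{\bm a}{\z-\z^j}|<\eta\Big\}.
\]
Since $\mathcal K_j$ is compact and $\Omega$ is bounded, $O_j$ is weakly
open in $\Omega$. If $j<n$, choose
\[
\z^{j+1}\in D_{j+1}(t)\cap O_1\cap\dots\cap O_j.
\]
This is possible because, by induction, $O_1\cap\dots\cap O_j$ contains
$\z^j$, and $\z^j\in\overline{D_{j+1}(t)}$. At the end, $\z^l\in O_j$
whenever $j\le n$ and $j\le l\le n+1$.

The event $E=E_1\cap\dots\cap E_n$ has probability at least $1-n\eta$.
We claim that, on $E$, the runs on $\Aa^j,\dots,\Aa^{n+1}$ coincide up
to the end of round $j$. By induction they coincide before that round.
Let $(p,a)$ be an answer of $A^j_i$ in round $j$. Then $j\in K^j_i$ and
$a\in\mathcal K_j$, so that
\[
(\forall l>j)\quad\scal a{z^l_i}-l\eta<\scal a{z^j_i}-j\eta.
\]
The later indices therefore do not change the maximizers in
\eqref{e:maxaff}, and $(p,a)\in\gra A^k_i$ for every $k\ge j$. A call
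has only one answer, and the claim follows. In particular, on $E$ the
method returns the same point $\bar\z$ for $\Aa^n$ and $\Aa^{n+1}$.

For the instance $\Aa^n$, any point $\bar\z\notin\dom\Aa^n$ has infinite
gap. Indeed, if $\z$ is its projection onto this polytope, then
$\Aa^n\z$ is non-empty and is stable under adding positive multiples of
$\bar\z-\z$. Hence either the error of the method is infinite, or
$\bar\z\in\dom\Aa^n$ almost surely on $E$. In the second case,
$\bar z_i$ is a convex combination of points $z_i^j$ with $j\le n$ and
$i\in I_j$. Each of these points satisfies
\[
\scal{(\Ss\z^n)_i}{z^j_i}
=\psi_i(\z^j)-\scal{\z^n-\z^j}{\Ss z^j_i}\ge t_i-\eta.
\]
Summing over $i$ gives
\begin{equation}\label{e:low1}
\scal{\Ss\z^n}{\bar\z}\ge\sum_it_i-|I|\eta.
\end{equation}

Now consider $\Aa^{n+1}=\partial f$, where
$f(\z)=\sum_if^{n+1}_i(z_i)$. Its domain contains $\z^n$ and $\bar\z$,
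and hence also $\z=(1-\sqrt\eta)\z^n+\sqrt\eta\,\bar\z$. Take
$\bm a\in\partial f(\z)$. Then
\[
\scal{\bm a}{\bar\z-\z}
=\frac{1-\sqrt\eta}{\sqrt\eta}\scal{\bm a}{\z-\z^n}
\ge\frac{1-\sqrt\eta}{\sqrt\eta}\big(f(\z)-f(\z^n)\big)
\ge-(n+1)|I|\sqrt\eta,
\]
and $\scal{\Ss\z}{\bar\z-\z}=(1-\sqrt\eta)\scal{\Ss\z^n}{\bar\z}$. By
\eqref{e:low1}, with probability at least $1-n\eta$ the gap for
$\Aa^{n+1}$ is at least
\[
(1-\sqrt\eta)\Big(\sum_it_i-|I|\eta\Big)-(n+1)|I|\sqrt\eta.
\]
The gap is always non-negative. Letting $\eta\downarrow0$, we conclude
that the error of the method is at least $\sum_it_i$.
\end{proof}

\begin{rem}\label{r:main}
\begin{enumerate}
\item Suppose that $\Aa=\partial f$ with $f(\z)=\sum_if_i(z_i)$. The
usual primal-dual gap is the supremum of
$f(\bar\z)-f(\z)+\scal{\Ss\z}{\bar\z}$ over $\z\in\Omega\cap\dom f$. By
convexity, it lies between $\gap(\bar\z)$ and the bound of
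Lemma~\ref{l:cert}\ref{l:cert1}. All our upper bounds come from that
lemma, and all our lower bounds use subdifferentials. Hence the results
also hold for convex optimization with the usual gap.
\item The number of calls in a round is finite but not bounded. This
strengthens the lower bound, but the method in the proof is not
practical. It also makes $\EE(\II)=0$ when $\Ss$ is compact, and in
particular in finite dimensions. Methods with one call per operator and
per round are given in Proposition~\ref{p:onecall} and
Theorem~\ref{t:pd}.
\end{enumerate}
\end{rem}

The next example shows that the optimal rate need not be $1/n$.

\begin{ejem}
Let $I=\{0,1\}$, $\H_0=\H_1=\ell^2$ and $\Ss(x,u)=(u,-x)$, so that
$\psi_0=\scal xu=-\psi_1$. Let $\Omega_0=\Omega_1$ be the unit ball of
$\ell^p$, where $1\le p\le2$. For the schedule $(\{0\},\{1\},\{0\},\dots)$
with $n\ge2$ rounds,
\[
\EE(\II)=(n-1)^{-2/p}.
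\]
Indeed, for $t=(0,(n-1)^{-2/p})$, the set $D_j(t)$ contains every point
$(n-1)^{-1/p}\sum_{l=1}^{j-1}(e_{k_l},(-1)^le_{k_l})$ formed with
distinct vectors of the canonical basis.

Conversely, suppose that $\varepsilon=t_0+t_1>0$ and
$D_1(t)\ne\varnothing$, and set $h(x,u)=(\|x\|_p^p+\|u\|^p_p)/2$. For
$j<n$, each $\z\in D_j(t)$ is the weak limit of points
$\z_k\in D_{j+1}(t)$, and
\[
\varepsilon\le\liminf|\scal{x_k-x}{u_k-u}|
\le\liminf h(\z_k-\z)^{2/p}.
\]
Coordinatewise convergence gives $h(\z_k)=h(\z)+h(\z_k-\z)+o(1)$
\cite{BL}. Thus
$\sup_{D_j(t)}h\le\sup_{D_{j+1}(t)}h-\varepsilon^{p/2}$. Since
$0\le h\le1$ on $\Omega$, we obtain $(n-1)\varepsilon^{p/2}\le1$.
\end{ejem}

\subsection{Preconditioners modulo compact operators}

From now on, $\Omega_i$ is the closed ball with center $0$ and radius
$r_i>0$. A \emph{clock} for $\II$ is an array
$\theta=(\theta_{i,j})_{i\in I,\,0\le j\le n}$ with $\theta_{i,0}=0$ and
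$\theta_{i,n}=1$, whose increments
$\lambda_{i,j}=\theta_{i,j}-\theta_{i,j-1}$ are non-negative and vanish
when $i\notin I_j$. Given a clock and step-sizes $\tau_i>0$, define
self-adjoint operators $\vv_0,\dots,\vv_n$ by
\begin{equation}\label{e:Vj}
\scal\z{\vv_j\z}=\sum_{i\in I}\frac{\|z_i\|^2}{\tau_i}
+2\sum_{i\in I}\theta_{i,j}\psi_i(\z).
\end{equation}
Let $\Gamma(\II)$ be the infimum of the \emph{cost}
$\sum_ir_i^2/(2\tau_i)$ over all clocks and step-sizes for which every
$\vv_j$ is monotone. This is a semidefinite program in the variables
$1/\tau_i$ and $\theta_{i,j}$. Define $\Gamma_e(\II)$ in the same way,
with every $\vv_j$ essentially monotone.

\begin{teo}\label{t:balls}
In the context of Problem~\ref{p:abs}, if $\Omega$ is a product of balls
as above, then every schedule satisfies $\EE(\II)=\Gamma_e(\II)$.
\end{teo}

\begin{proof}
By Theorem~\ref{t:main}, we must show that $\omega(\II)=\Gamma_e(\II)$.

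Take a clock and step-sizes that are feasible for $\Gamma_e(\II)$, with
cost $C$, and let $D_1(t)\ne\varnothing$. Set
$h_j(\z)=\scal\z{\vv_j\z}/2$. By \eqref{e:ident}, $h_0=h_n$, and this
function takes values in $[0,C]$ on $\Omega$. On $D_j(t)$ we have
$h_{j-1}\le h_j-\sum_i\lambda_{i,j}t_i$. Since $h_{j-1}$ is weakly lower
semicontinuous on $\Omega$ and $D_j(t)\subset\overline{D_{j+1}(t)}$,
\[
\sup_{\overline{D_j(t)}}h_{j-1}
\le\sup_{\overline{D_{j+1}(t)}}h_j-\sum_i\lambda_{i,j}t_i.
\]
Summing over $j$ yields $0\le C-\sum_it_i$. Hence
$\omega(\II)\le\Gamma_e(\II)$.

For the converse, let $\mathcal W\subset\R^I\times\R^I$ be the set of
all limits $(\nu,\kappa)$ of
$\big((\|z_{k,i}\|^2)_i,(\psi_i(\z_k))_i\big)$ along sequences
$\z_k\weakly0$. It is a cone. It is also convex, for the same reason as
the joint essential numerical range \cite{LP}: given two weakly null
sequences, we can pass to a subsequence of the second so that all cross
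terms tend to $0$, and then add them. Let $v$ be the supremum of
$\sum_it_i$ over $t\in\R^I$ and $(\nu^l,\kappa^l)\in\mathcal W$,
$0\le l<n$, subject to
\begin{equation}\label{e:primalprog}
\sum_{l<n}\nu_i^l\le r_i^2\quad(i\in I),\qquad
t_i\le\sum_{l<j}\kappa_i^l\quad(1\le j\le n,\ i\in I_j).
\end{equation}
We prove that $\Gamma_e(\II)\le v\le\omega(\II)$.

Take a feasible point of \eqref{e:primalprog},
$\vartheta\in\left]0,1\right[$ and $\eta>0$. For $0\le j\le n$, let
$U_j\subset\Omega$ be the set of all $\z$ such that
\[
(\forall i\in I)\quad
\|z_i\|^2<r_i^2-\vartheta\sum_{j\le l<n}\nu_i^l
\quad\text{and}\quad
\psi_i(\z)>\vartheta\sum_{l<j}\kappa^l_i-\eta.
\]
Then $\bm0\in U_0$. Suppose that $j<n$, that $\z\in U_j$, and that
$\z_k\weakly0$ generates $(\nu^j,\kappa^j)$. Then
$\z+\sqrt\vartheta\,\z_k\in U_{j+1}$ for large $k$. Thus
$U_j\subset\overline{U_{j+1}}$, and in particular $U_1\ne\varnothing$.
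With $t_i'=\vartheta t_i-\eta$, descending induction gives
$U_j\subset D_j(t')$ for $j\ge1$. Hence $\sum_it_i'\le\omega(\II)$.
Letting $\vartheta\uparrow1$ and $\eta\downarrow0$ shows that
$v\le\omega(\II)$.

The constraints \eqref{e:primalprog} hold strictly at
$\nu^l=\kappa^l=0$, $t_i=-1$. By Lagrange duality, there are multipliers
$\beta_i\ge0$ and $\lambda_{i,j}\ge0$, with $\lambda_{i,j}=0$ for
$i\notin I_j$, such that $v$ is the supremum over
$\R^I\times\mathcal W^n$ of
\[
\sum_it_i+\sum_i\frac{\beta_i}2\Big(r_i^2-\sum_{l<n}\nu^l_i\Big)
+\sum_{i,j}\lambda_{i,j}\Big(\sum_{l<j}\kappa^l_i-t_i\Big).
\]
Since $v$ is finite, $\sum_j\lambda_{i,j}=1$ for every $i$. The
$\lambda_{i,j}$ are therefore the increments of a clock $\theta$. Since
$\mathcal W$ is a cone, we also obtain $v=\sum_i\beta_ir_i^2/2$ and
\[
(\forall l<n)(\forall(\nu,\kappa)\in\mathcal W)\quad
2\sum_i(1-\theta_{i,l})\kappa_i\le\sum_i\beta_i\nu_i.
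\]
As $\sum_i\kappa_i=0$, this reads
$\sum_i\beta_i\nu_i+2\sum_i\theta_{i,l}\kappa_i\ge0$. Hence, for any
$\eta>0$, the step-sizes $\tau_i=1/(\beta_i+\eta)$ make every $\vv_l$
essentially monotone. Therefore $\Gamma_e(\II)\le v$.
\end{proof}

When the operators $\vv_j$ are monotone, they define an algorithm.

\begin{prop}\label{p:onecall}
In the setting of Theorem~\ref{t:balls}, suppose that every $I_j$ is a
singleton.
\begin{enumerate}
\item\label{p:one1} For every $\eta>0$, there is a deterministic method
with at most one call per round, each with an affine operator $Q$, whose
error is at most $\Gamma(\II)+\eta$.
\item\label{p:one2} Suppose that all the $\H_i$ equal one infinite
dimensional space and that the blocks of $\Ss$ are multiples of $\id$.
Then these calls are ordinary resolvents, and $\EE(\II)=\Gamma(\II)$.
\end{enumerate}
\end{prop}

\begin{proof}
\ref{p:one1}: By slightly decreasing feasible step-sizes, we may assume
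that every $\vv_j$ is strongly monotone and that the cost is at most
$\Gamma(\II)+\eta$. Write $I_j=\{i_j\}$. We choose answers $(p_j,a_j)$
so that
\[
\Phi_j(\z)=\sum_{l\le j}\lambda_{i_l,l}
\scal{a_l+(\Ss\z)_{i_l}}{p_l-z_{i_l}}
-\sum_i\frac{\|z_i\|^2}{2\tau_i}\le0\quad\text{for every }\z\in\hh.
\]
For $j=n$, this inequality, \eqref{e:ident} and
Lemma~\ref{l:cert}\ref{l:cert1} give the result.

Clearly $\Phi_0\le0$. Suppose that $\Phi_{j-1}\le0$, and set $i=i_j$ and
$\lambda=\lambda_{i,j}$. If $\lambda=0$, no call is needed, so assume
that $\lambda>0$. The quadratic function $\Phi_{j-1}$ has Hessian
$-\vv_{j-1}$. Its maximizer $\cc$ therefore satisfies
\begin{equation}\label{e:Phi}
\Phi_{j-1}(\z)\le-\tfrac12\scal{\z-\cc}{\vv_{j-1}(\z-\cc)}.
\end{equation}
In the decomposition $\hh=\H_i\oplus\H_i^\perp$, write
$(\Ss(x,y))_i=T^*y$. Then
\[
\vv_{j-1}=\begin{pmatrix}\tau_i^{-1}\id&W^*\\W&R\end{pmatrix},\qquad
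\vv_j=\begin{pmatrix}\tau_i^{-1}\id&W_+^*\\W_+&R\end{pmatrix},\qquad
W_+=W+\lambda T.
\]
Set $Q_0=\tau_i^{-1}\id-W_+^*R^{-1}W$. For every $e\in\H_i$,
\[
2\scal{W_+e}{R^{-1}We}\le\scal{We}{R^{-1}We}+\scal{W_+e}{R^{-1}W_+e}.
\]
The Schur complements of $R$ in $\vv_{j-1}$ and $\vv_j$ are strongly
monotone, and hence so is $Q_0$. Call $A_i$ with
$Q\colon p\mapsto(\Ss\cc)_i+\lambda^{-1}Q_0(p-c_i)$, and set
$e=p_j-c_i$.

For $\z-\cc=(x,y)$, put $\dd=(e,-R^{-1}We)$ and $\dd'=\z-\cc-\dd$. Then
\begin{align*}
\Phi_j(\z)-\Phi_{j-1}(\z)&=\scal{Q_0e-\lambda T^*y}{x-e},\\
\scal{\dd'}{\vv_{j-1}\dd}&=\scal{Q_0e+\lambda T^*R^{-1}We}{x-e},\\
\tfrac12\scal{\dd'}{(\vv_j-\vv_{j-1})\dd'}
&=\lambda\scal{T^*(y+R^{-1}We)}{x-e}.
\end{align*}
The first quantity is the second minus the third. Expanding
\eqref{e:Phi} with $\z-\cc=\dd+\dd'$, we obtain
\[
\Phi_j(\z)\le-\tfrac12\scal\dd{\vv_{j-1}\dd}
-\tfrac12\scal{\dd'}{\vv_j\dd'}\le0.
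\]

\ref{p:one2}: Each $\vv_j$ is now a scalar matrix tensored with $\id$,
so $Q_0$ is a positive multiple of $\id$. Test $\vv_j$ on the vectors
$(\xi_ie_k)_{i\in I}$, where $\xi\in\R^I$ and $(e_k)_k$ is orthonormal.
This shows that $\vv_j$ is monotone whenever it is essentially monotone.
Thus $\Gamma(\II)=\Gamma_e(\II)$, and Theorem~\ref{t:balls} applies.
\end{proof}

\section{Application to primal-dual algorithms}\label{s:pd}

Problem~\ref{p:pd} is the case of Problem~\ref{p:abs} in which
$I=\{0,\dots,m\}$, $A_0=A$, $A_i=B_i^{-1}$ for $i\ge1$, and
$\Ss(x,u)=(L^*u,-Lx)$. The \emph{alternating schedule} has $I_j=\{0\}$
for odd $j$ and $I_j=\{1,\dots,m\}$ for even $j$. We denote by $\EE_n$
its optimal error with $n\ge2$ rounds. Set
\[
C(\tau,\sigma)=\frac{r_0^2}{2\tau}+\sum_{i=1}^m\frac{r_i^2}{2\sigma_i},
\qquad
\gamma=\min_{\tau\|L^*\Sigma L\|\le1}C(\tau,\sigma),\qquad
\gamma_e=\inf_{\tau\|L^*\Sigma L\|_e\le1}C(\tau,\sigma).
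\]
The minimum exists because no $L_i$ is zero, and it is attained at
critical step-sizes.

We consider the iteration
\begin{equation}\label{e:alg}
(\forall k\in\N)\quad
\left\lfloor\begin{array}{l}
p_{k+1}=J_{\tau A}(x_k-\tau L^*u_k)\\
x_{k+1}=p_1\ \text{ if }k=0,\qquad
x_{k+1}=2p_{k+1}-x_k\ \text{ if }k\ge1\\
q_{k+1}=J_{\Sigma B^{-1}}(u_k+\Sigma Lx_{k+1})\\
u_{k+1}=2q_{k+1}-u_k.
\end{array}\right.
\end{equation}
For $k\ge1$, this is \eqref{e:pdalg} with $\lambda_k=2$. The first step
is a half step, as in the leapfrog scheme. To define the output after
$n\ge2$ rounds, give the first $n$ terms of $p_1,q_1,p_2,q_2,\dots$ the
weights
\begin{equation}\label{e:weights}
\frac1{n-1}\,(1,2,\dots,2,1).
\end{equation}
The primal weights sum to $1$, and so do the dual weights. We denote by
$\bar\z_n$ the resulting pair of averages and by $\varphi_n$ the
corresponding certificate.

The change of variables $x=\sqrt\tau\,x'$, $u=\sqrt\Sigma\,u'$ replaces
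$A$, $B^{-1}$ and $L$ by $\sqrt\tau A\sqrt\tau$,
$\sqrt\Sigma B^{-1}\sqrt\Sigma$ and $\sqrt\Sigma L\sqrt\tau$. It
preserves gaps and certificates, makes all step-sizes equal to $1$, and
maps $\Omega$ into the ball of radius $\sqrt{2C(\tau,\sigma)}$. We refer
to this as \emph{normalization}.

\begin{lem}\label{l:leap}
Suppose that $\tau=\sigma_i=1$ and $\|L\|\le1$, and start \eqref{e:alg}
at $\cc=(x_0,u_0)$. Then, for any maximally monotone $A$ and $B_i$,
\[
(\forall n\ge2)(\forall\z\in\hh)\quad
\varphi_n(\z)\le\frac{\|\z-\cc\|^2}{2(n-1)}.
\]
\end{lem}

\begin{proof}
Let $\z=(x,u)$. Rename $x_0,u_0,x_1,u_1,\dots$ as
$w_{-1},w_0,w_1,w_2,\dots$, and $p_1,q_1,p_2,\dots$ as
$y_1,y_2,y_3,\dots$. Set $(\zeta_j,T_j)=(x,L^*)$ for odd $j$ and
$(\zeta_j,T_j)=(u,-L)$ for even $j$, so that $T_j^*=-T_{j-1}$. Round $j$
produces the graph point $(y_j,\,w_{j-2}-T_jw_{j-1}-y_j)$. Put
$\xi_j=w_j-\zeta_j$. By \eqref{e:ident},
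\[
(n-1)\varphi_n(\z)=\Delta_1+2\sum_{1<j<n}\Delta_j+\Delta_n,
\quad\text{where}\quad
\Delta_j=\scal{w_{j-2}-y_j-T_j\xi_{j-1}}{y_j-\zeta_j}.
\]
Define
\[
e_j=\tfrac12\|\xi_{j-1}\|^2+\tfrac12\|\xi_j\|^2
+\scal{T_j\xi_{j-1}}{\xi_j},
\]
which is non-negative because $\|L\|\le1$. Since $y_1=w_1$,
\[
\Delta_1=\scal{\xi_{-1}-\xi_1-T_1\xi_0}{\xi_1}
\le\tfrac12\|\z-\cc\|^2-e_1.
\]
For $j\ge2$ we have $y_j=(w_j+w_{j-2})/2$, and hence
\[
2\Delta_j=\tfrac12\|\xi_{j-2}\|^2-\tfrac12\|\xi_j\|^2
-\scal{T_j\xi_{j-1}}{\xi_j+\xi_{j-2}}=e_{j-1}-e_j.
\]
In particular, $\Delta_n\le e_{n-1}/2\le e_{n-1}$. Adding these
relations proves the lemma.
\end{proof}

The main result of this section is the following.

\begin{teo}\label{t:pd}
In the context of Problem~\ref{p:pd}, the following hold for the
alternating schedule.
\begin{enumerate}
\item\label{t:pd1} For every $n\ge2$, $\EE_n=\gamma_e/(n-1)$.
\item\label{t:pd2} If $\tau\|L^*\Sigma L\|\le1$, then \eqref{e:alg}
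started at the origin satisfies $\gap(\bar\z_n)\le C(\tau,\sigma)/(n-1)$.
Hence, if $C(\tau,\sigma)=\gamma=\gamma_e$, its error equals $\EE_n$ for
every $n\ge2$.
\item\label{t:pd3} If $\tau\|L^*\Sigma L\|_e\le1$, then there are
deterministic methods, one for each $n$, with error at most
$(C(\tau,\sigma)+o(1))/n$ as $n\to\infty$. They use only $J_{\tau A}$
and the $J_{\sigma_iB_i^{-1}}$, each at most once per round. Hence the
optimal error with one ordinary resolvent per operator and per round is
$(\gamma_e+o(1))/n$.
\end{enumerate}
\end{teo}

\begin{proof}
\ref{t:pd1}: Here \eqref{e:Vj} reads
\begin{equation}\label{e:Vjpd}
\scal\z{\vv_j\z}=\frac{\|x\|^2}{\tau_0}
+\sum_{i=1}^m\Big(\frac{\|u_i\|^2}{\tau_i}
+2(\theta_{0,j}-\theta_{i,j})\scal{L_ix}{u_i}\Big).
\end{equation}
By completing the square in $u$, the operator associated with the form
$\|x\|^2/\tau+\scal u{\Sigma^{-1}u}\pm2\scal{Lx}u$ is essentially
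monotone if and only if $\tau\|L^*\Sigma L\|_e\le1$. The clock with
increments \eqref{e:weights} satisfies
$\theta_{0,j}-\theta_{i,j}=(-1)^{j+1}/(n-1)$ for $0<j<n$. Taking
$\tau_0=(n-1)\tau$ and $\tau_i=(n-1)\sigma_i$ in Theorem~\ref{t:balls}
gives $\EE_n\le\gamma_e/(n-1)$.

For $n=2$ there is only one clock, so $\EE_2=\gamma_e$. By the proof of
Theorem~\ref{t:balls}, this is also the value of the program
\eqref{e:primalprog} for $n=2$, whose constraints imply
$\sum_it_i\le\sum_{i\ge1}\kappa^1_i$. Thus, for every $\eta>0$, there is
$(\nu,\kappa)\in\mathcal W$ with $\nu_i\le r_i^2$ for all $i$ and
$\sum_{i\ge1}\kappa_i\ge\gamma_e-\eta$. Changing $u$ to $-u$ shows that
$(\nu,-\kappa)\in\mathcal W$. For general $n$, set
$(\nu^0,\kappa^0)=(0,0)$ and
\[
(\nu^l,\kappa^l)=\frac{(\nu,(-1)^{l+1}\kappa)}{n-1}\quad(1\le l<n),
\qquad t_0=0,\qquad t_i=\frac{\kappa_i}{n-1}\quad(i\ge1).
\]
This point satisfies \eqref{e:primalprog}, and therefore
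$\EE_n\ge(\gamma_e-\eta)/(n-1)$.

\ref{t:pd2}: After normalization, this follows from Lemma~\ref{l:leap},
Lemma~\ref{l:cert}\ref{l:cert1} and \ref{t:pd1}.

\ref{t:pd3}: After normalization, $\|L\|_e\le1$ and $\Omega$ lies in the
ball of radius $R_0=\sqrt{2C(\tau,\sigma)}$. Let $L=U|L|$ be the polar
decomposition, and set $\widetilde L=U\min\{|L|,1\}$. Then
$\|\widetilde L\|\le1$ and $L-\widetilde L$ is compact. Write
$\Ss=\Ss_0+\Ss_1$, where $\Ss_0$ is the skew operator associated with
$\widetilde L$ and $\Ss_1$ is skew and compact. Fix an even integer
$k\ge4$, choose $\mu>0$ such that
\begin{equation}\label{e:mu}
\frac1{2(k-1)}+\frac{5^k(1+\|\Ss\|)}\mu<\frac1{2(k-2)},
\end{equation}
and define an equivalent Hilbert norm by
$\|\z\|_\mu^2=\|\z\|^2+\mu^2\|\Ss_1\z\|^2$.

We first show that, given $\cc\in\hh$ and $\rho>0$, one can obtain in
$k+2$ rounds a certificate $\varphi$ such that
\begin{equation}\label{e:deep}
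\|\z-\cc\|_\mu\le\rho\quad\Rightarrow\quad
\varphi(\z)<\varepsilon:=\frac{\rho^2}{2(k-2)}.
\end{equation}
In two rounds, compute $\dd=\cc-J_{\Aa}(\cc-\Ss\cc)$. These answers give
the certificate $\z\mapsto-\|\dd\|^2+\scal{\dd-\Ss\dd}{\cc-\z}$, as in
projective splitting \cite{ES}. It satisfies \eqref{e:deep} if
$\|\dd\|\ge(1+\|\Ss\|)\rho$.

Otherwise, run $k$ rounds of \eqref{e:alg} from $\cc$, with
$\widetilde L$ in place of $L$ and with the translated operator
$\Aa+\Ss_1\cc$ in place of $\Aa$. This uses only resolvents of the
original operators. Let $\bar\z$ be the output, and let $\varphi$ be the
certificate for the original problem with the same answers and weights.
By Lemma~\ref{l:leap} and the skewness of $\Ss_1$,
\begin{equation}\label{e:frozen}
\varphi(\z)\le\frac{\|\z-\cc\|^2}{2(k-1)}
+\scal{\Ss_1(\z-\cc)}{\bar\z-\z}
=\frac{\|\z-\cc\|^2}{2(k-1)}+\scal{\Ss_1(\z-\cc)}{\bar\z-\cc}.
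\end{equation}
To bound $\|\bar\z-\cc\|$, use the notation of the proof of
Lemma~\ref{l:leap} with $\z=\cc$, and put
$b_j=\|\dd\|+2\max_{l\le j}\|\xi_l\|$. Then $b_0=\|\dd\|$. Comparing
$y_j$ with the corresponding component of $J_{\Aa}(\cc-\Ss\cc)$, and
using that resolvents are nonexpansive, we get
$\|y_j-\zeta_j\|\le b_{j-1}$. Hence
$\|\xi_j\|\le2b_{j-1}+\|\xi_{j-2}\|$ and $b_j\le5b_{j-1}$. It follows
that
\[
\|\bar\z-\cc\|\le5^k\|\dd\|\le5^k(1+\|\Ss\|)\rho.
\]
Now \eqref{e:deep} follows from \eqref{e:frozen} and \eqref{e:mu}.

Next, fix $R'>R>R_0$. Since $\Ss_1$ is compact, there is an orthogonal
projection $P$ of finite rank with
$\sup_{\z\in\Omega}\|\z-P\z\|_\mu<R$. As $P\Omega$ is totally bounded,
finitely many $\|\cdot\|_\mu$-balls of radius $R$ cover $\Omega$. Let
$N=\lfloor n/(k+2)\rfloor$ and $\rho=R'/\sqrt N$. By \eqref{e:deep}, the
closed convex set $\{\varphi\ge\varepsilon\}$ is at
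$\|\cdot\|_\mu$-distance at least $\rho$ from $\cc$. For large $n$,
Lemma~\ref{l:cover} in the Appendix selects $N$ successive centers for
which the resulting sets have no common point in $\Omega$.

Form the functions $F_i$ from all the answers. Every certificate
obtained dominates $\sum_iF_i$, so $\sum_iF_i<\varepsilon$ on $\Omega$.
By Lemma~\ref{l:cert}, the method can return a point with gap at most
\[
\frac{R'^2}{2(k-2)N}
=\Big(\frac{k+2}{k-2}\cdot\frac{R'^2}2+o(1)\Big)\frac1n.
\]
The threshold on $n$ does not depend on the instance. Letting
$k\to\infty$ and $R'\downarrow R_0$ slowly enough with $n$ proves the
bound. The last assertion follows by taking the infimum over the
step-sizes and using \ref{t:pd1}.
\end{proof}

For one dual operator, the range and kernel of $\vv$ decide whether the
critical algorithm has the best possible guarantee.

\begin{cor}\label{c:fred}
Let $m=1$, $\tau=r_0/(r_1\|L\|)$ and $\sigma_1=r_1/(r_0\|L\|)$, and let
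$\vv$ be given by \eqref{e:V}. For every $n\ge2$,
\[
\EE_n=\frac{\|L\|_e\,r_0r_1}{n-1},
\]
and \eqref{e:alg} started at the origin satisfies
$\gap(\bar\z_n)\le\|L\|r_0r_1/(n-1)$. This bound equals $\EE_n$ if and
only if $\ran\vv$ is not closed or $\ker\vv$ is infinite dimensional.
\end{cor}

\begin{proof}
We have $\gamma=C(\tau,\sigma)=\|L\|r_0r_1$ and
$\gamma_e=\|L\|_er_0r_1$, so the formulas follow from
Theorem~\ref{t:pd}. With the isomorphism
$\bm T\colon(x,u)\mapsto(x,u-\sigma_1Lx)$,
\[
\vv=\bm T^*\big(\sigma_1(\|L\|^2\id-L^*L)\oplus\sigma_1^{-1}\id\big)
\bm T.
\]
Thus $\vv$ has closed range and finite dimensional kernel if and only if
$\|L\|^2\id-L^*L$ does. This means that $\|L\|^2$ lies outside the
essential spectrum of $L^*L$, that is, $\|L\|_e<\|L\|$.
\end{proof}

\begin{rem}
\begin{enumerate}
\item A method that makes at most $n$ calls in total, in any adaptive or
random order, fits the alternating schedule with $n+1$ rounds. Its error
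is therefore at least $\gamma_e/n$.
\item When $\gamma=\gamma_e$, neither the larger step-sizes of
\cite{LY,BUG} nor variable metrics can improve on
Theorem~\ref{t:pd}\ref{t:pd2} within the alternating schedule. When
$\gamma_e<\gamma$, the better constant in Theorem~\ref{t:pd}\ref{t:pd3}
is obtained with step-sizes that violate the critical bound. We do not
bound the memory or the arithmetic work of that method.
\item These results concern the gap of the output. They do not assert
convergence of the iterates of \eqref{e:alg}.
\end{enumerate}
\end{rem}

\subsection{Case $L_i=\id$: sums of operators}\label{s:id}

Let $\H$ be infinite dimensional, and let $\G_i=\H$ and $L_i=\id$. Then
$\gamma=\gamma_e=r_0\sum_{i=1}^mr_i$, so \eqref{e:alg} with
$\sigma_i=r_i/r_0$ and $\tau=1/\sum_i\sigma_i$ is optimal for the
alternating schedule. For $m=1$, it is the Peaceman--Rachford method
after the first step, by the correspondence described in \cite{BR}.

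For $m\ge2$, one may also consult the $B_i$ one at a time. Denote by
$\EE^*_N$ the minimum of $\EE(\II)$ over the schedules
\begin{equation}\label{e:seq}
\II=\big(\{0\},\{i_1\},\{0\},\{i_2\},\dots,\{0\},\{i_N\},\{0\}\big),
\qquad1\le i_k\le m.
\end{equation}
By Proposition~\ref{p:onecall}, this value is approached with one
ordinary resolvent per round.

\begin{prop}\label{p:sum}
In this setting, suppose that $r_1=\dots=r_m=r$, and set
$c_m=r_0r\,m\sqrt{(m^2+2)/12}$. Then, for every $N>2m$,
\[
\frac{c_m}{N+m}\le\EE_N^*\le\frac{c_m}{N-2m},
\]
and the upper bound holds for the cyclic order.
\end{prop}

\begin{proof}
By Proposition~\ref{p:onecall}, $\EE(\II)=\Gamma(\II)$. Let
$0=s_0\le\dots\le s_{N+1}=1$ be the successive values of the primal
clock, and let $y_{i,k}$ be the value of the $i$th dual clock during the
$k$th primal round. By \eqref{e:Vjpd}, all the $\vv_j$ are monotone if
and only if
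\begin{equation}\label{e:lag}
\tau_0\sum_{i=1}^m\tau_i(s-y_{i,k})^2\le1
\qquad\big(1\le k\le N+1,\ s\in\{s_{k-1},s_k\}\big).
\end{equation}

Put $h_k=s_k-s_{k-1}$, and let $y_i(s)=y_{i,k}$ on
$\left]s_{k-1},s_k\right]$. Multiply the two inequalities with index $k$
by $h_k/2$ and sum over $k$. The error formula for the trapezoidal rule
gives
\[
\tau_0\sum_i\tau_id_i\le1,\qquad\text{where}\quad
d_i=\int_0^1(s-y_i(s))^2\,ds+\frac16\sum_kh_k^3.
\]
Suppose that $i$ occurs $N_i$ times in \eqref{e:seq}. Then $y_i$ takes
at most $N_i+1$ values. Partition $[0,1]$ into intervals according to
the nearest of these values. An interval of length $b$ contributes at
least $b^3/12$ to the integral. By convexity of the cube,
\[
d_i\ge\frac1{12(N_i+1)^2}+\frac1{6(N+m)^2}.
\]
The cost is at least $\sum_i(r_0^2\tau_id_i+r^2/\tau_i)/2$, which is at
least $r_0r\sum_i\sqrt{d_i}$. Since $\sum_i1/(N_i+1)\ge m^2/(N+m)$, the
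triangle inequality in $\R^2$ yields
\[
r_0r\sum_i\sqrt{d_i}
\ge\frac{r_0r}{N+m}\sqrt{\frac{m^4}{12}+\frac{m^2}6}=\frac{c_m}{N+m}.
\]

For the upper bound, take $i_k\equiv k\pmod m$ and $h=1/(N-2m)$, and let
$\pi$ be the projection onto $[0,1]$. Set $s_k=\pi((k-m)h)$. Let the
$k$th dual round move the clock of $i_k$ from $\pi((k-3m/2)h)$ to
$\pi((k-m/2)h)$. Every dual clock then starts at $0$ and ends at $1$.
During the $k$th primal round, the dual clocks have the values
$\pi((k-l-m/2)h)$, $1\le l\le m$. Since $\pi$ is nonexpansive, for
$s\in\{s_{k-1},s_k\}$ we have
\[
\sum_i(s-y_{i,k})^2\le h^2\sum_{l=1}^m\Big(l-\frac m2\Big)^2
=\frac{h^2m(m^2+2)}{12}.
\]
Thus \eqref{e:lag} holds if $\tau_1=\dots=\tau_m$ and
$\tau_0\tau_1h^2m(m^2+2)=12$. The least cost under these conditions is
$c_mh$.
\end{proof}

\begin{rem}
With $N$ evaluations of the dual resolvents, \eqref{e:alg} has error
asymptotic to $r_0r\,m^2/(2N)$. The cyclic order improves this by the
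factor $\sqrt{3m^2/(m^2+2)}$, at the price of $m$ times as many
evaluations of the resolvent of $A$. No fixed order gains more
asymptotically. The restriction to fixed orders matters: random orders
have a better dependence on $m$ \cite{WS}.
\end{rem}

\section{Step-sizes for the total variation coupling}\label{s:tv}

The image reconstruction experiment in \cite{BR} uses $L_1=D_1$,
$L_2=D_2$ and $L_3=\id$, where $D_1$ and $D_2$ are the horizontal and
vertical differences. The step-sizes are found there by a grid search on
the critical boundary. On the infinite lattice, the worst-case optimal
point of that boundary is explicit.

\begin{prop}\label{p:tv}
In Problem~\ref{p:pd}, let $m=3$, $\H=\G_i=\ell^2(\Z^2)$ and
$(L_1,L_2,L_3)=(D_1,D_2,\id)$. Then, for every $n\ge2$,
\[
\EE_n=\frac{r_0(2r_1+2r_2+r_3)}{n-1}.
\]
This value is attained by \eqref{e:alg}, started at the origin, with
\[
\sigma_1=\frac{r_1}{2r_0},\qquad\sigma_2=\frac{r_2}{2r_0},\qquad
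\sigma_3=\frac{r_3}{r_0},\qquad\tau=\frac{r_0}{2r_1+2r_2+r_3}.
\]
\end{prop}

\begin{proof}
The Fourier transform turns $L^*\Sigma L$ into multiplication by
$4\sigma_1\sin^2(\xi_1/2)+4\sigma_2\sin^2(\xi_2/2)+\sigma_3$ on the
torus. Its norm and its essential norm both equal
$4\sigma_1+4\sigma_2+\sigma_3$. Hence $\gamma=\gamma_e$ is the minimum
of
\[
\frac{r_0^2}2(4\sigma_1+4\sigma_2+\sigma_3)
+\sum_{i=1}^3\frac{r_i^2}{2\sigma_i}.
\]
Minimize in each $\sigma_i$ separately and apply Theorem~\ref{t:pd}.
\end{proof}

If one imposes $\sigma_1=\sigma_2=\sigma_3$, the best constant in
Theorem~\ref{t:pd}\ref{t:pd2} is $3r_0(r_1^2+r_2^2+r_3^2)^{1/2}$. For
$r_1=r_2$ and $r_3\to0$, the optimal constant is smaller by about
$5.7\%$. This is close to the saving of about $6\%$ reported in
\cite{BR}. The comparison is only indicative, because that experiment
uses a finite image, particular functions and a different stopping
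criterion, whereas Proposition~\ref{p:tv} concerns the worst case over
all $A$ and $B_i$.

\section{Appendix}

The following lemma was used in the proof of
Theorem~\ref{t:pd}\ref{t:pd3}. Its proof combines projections with the
exponential weights of \cite{LW}. The distance to the empty set is
$+\infty$.

\begin{lem}\label{l:cover}
Let $K$ be a finite union of closed balls of radius $R$ in a Hilbert
space, and let $R'>R$. For every sufficiently large $N$, there is a rule
for choosing points $c_1,\dots,c_N$ successively with the following
property. If each $c_k$ is answered by a closed convex set $C_k$ with
$\dist(c_k,C_k)\ge R'/\sqrt N$, then
$K\cap C_1\cap\dots\cap C_N=\varnothing$.
\end{lem}

\begin{proof}
Let $y_1,\dots,y_M$ be the centers of the balls. Set $\rho=R'/\sqrt N$,
$\beta=N^{1/4}$ and $\Delta=\rho+\operatorname{diam}K$. Let $P$ be the
intersection of the sets received so far, which initially is the whole
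space. Call $l$ \emph{active} if $\dist(y_l,P)\le R$. If no index is
active, then $K\cap P=\varnothing$ and the remaining points may be
chosen arbitrarily. Otherwise, for each active $l$, let $\pi_l\in K$ be
the projection of $y_l$ onto $P$, and set
\[
W=\sum_{l\text{ active}}e^{-\beta\dist(y_l,P)^2},\qquad
w_l=\frac{e^{-\beta\dist(y_l,P)^2}}W.
\]
The next point is $c=\sum_lw_l\pi_l$, where sums over $l$ run over the
active indices.

Let $C$ be the answer, and put $Y_l=\min\{\dist(\pi_l,C),\Delta\}$ and
$\bar Y=\sum_lw_lY_l$. Then $\bar Y\ge\rho$. Indeed, if no distance
exceeds $\Delta$, this follows from the convexity of $\dist(\cdot,C)$.
If one distance exceeds $\Delta$, then all of them are at least $\rho$.
The projection inequality gives
\[
\dist(y_l,P\cap C)^2\ge\dist(y_l,P)^2+Y_l^2.
\]
By the inequality $1-e^{-s}\ge s/(1+s)$ and Cauchy--Schwarz,
\[
\sum_lw_l\big(1-e^{-\beta Y_l^2}\big)
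\ge\frac{\beta\bar Y^2}{1+\beta\sum_lw_lY_l^2}
\ge\frac{\beta\bar Y^2}{1+\beta\Delta\bar Y}
\ge\frac{\beta\rho^2}{1+\beta\Delta\rho}.
\]
Thus each step multiplies $W$ by at most
$\exp(-\beta\rho^2/(1+\beta\Delta\rho))$. Initially $W=M$. If some index
is still active after $N$ steps, then $W\ge e^{-\beta R^2}$, and
therefore
\[
R'^2=N\rho^2\le\Big(R^2+\frac{\log M}\beta\Big)(1+\beta\Delta\rho).
\]
The right-hand side tends to $R^2$ as $N\to\infty$, so this is
impossible for large $N$.
\end{proof}

\end{document}
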